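# Regularity conditions for subdifferential calculus and Fenchel duality in the higher duals of a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closedness condition $(RC)$ of Boţ and Wanka implies both the subdifferential sum formula and their condition $(FRC)$ for Fenchel duality. We determine how these three properties behave when a feasible problem with proper, convex and lower semicontinuous data on Banach spaces is extended by biconjugation to the duals of even order. Each property passes from the bidual down to the space. Unlike the strong quasi-relative interior condition, none of them passes upwards in general. In every nonreflexive Banach space, the duals in which the three properties first fail can be prescribed arbitrarily, subject only to the two implications above. For two intersecting closed convex sets, one of them bounded, exactly two further restrictions appear. One of them says that the strong conical hull intersection property (CHIP) in the bidual implies $(RC)$ in the space.

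**Key Words.** regularity condition, subdifferential sum formula, Fenchel duality, biconjugate, higher duals, strong CHIP

**AMS subject classification.** 49N15, 90C25, 46B10

## 1 Introduction

Regularity conditions for a convex function of the form $f+g\circ A$ are mostly of interior-point type (cf. [1], [17]) or of closedness type. Extending work of Burachik and Jeyakumar [8], Boţ and Wanka introduced in [6] two conditions of the second type, which we denote by $(RC)$ and $(FRC)$. They showed that $(RC)$ follows from the generalized interior-point conditions, that $(FRC)$ guarantees strong Fenchel duality, and that

$$(RC)\Rightarrow(SF),\qquad (RC)\Rightarrow(FRC),\tag{1}$$

where $(SF)$ is the subdifferential sum formula. Later work compares properties of this kind within a fixed space. We mention the characterizations of stable and total duality in [13], the comparison with the strong CHIP and linear regularity in [14], and the study of totally Fenchel unstable functions in [4], [5], [16].

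In a nonreflexive space one often replaces the data by $f^{**}$, $g^{**}$ and $A^{**}$ in order to gain compactness. Formulas for the biconjugates of sums and compositions are given in [11] and [18], and the value of the relaxed problem has recently been studied under Slater-type assumptions in [9]. Here we ask whether the regularity conditions themselves survive this operation. To our knowledge, this has not been determined before for the closedness-type conditions.

Let *level $n$* refer to the problem obtained after $n$ biconjugations. The strong quasi-relative interior condition, once fulfilled, holds at every level. We show that each of $(RC)$, $(SF)$ and $(FRC)$ holds on an initial segment of the levels, and we denote the lengths of these segments by $\alpha,\beta,\gamma\in\{0,1,\dots,\infty\}$. Our main results state that, **in every nonreflexive Banach space** and with $A$ the identity:

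- the triples arising from pairs of proper, convex and lower semicontinuous functions with intersecting domains are exactly those with $\alpha\le\min\{\beta,\gamma\}$;
- the triples arising from two intersecting closed convex sets, one of them bounded, are exactly those with $\alpha\le\beta\le\min\{\alpha+1,\gamma\}$.

Thus, for functions, (1) and the passage to lower levels generate all implications between these properties. In particular, $(RC)$ may hold at any prescribed finite number of levels, while the next level has a duality gap for a linear perturbation and no sum formula. This happens already for a bounded convex set and a hyperplane.

The construction starts from a theorem of James [12]. The idea of taking weak\* limits of one sequence in successive duals comes from the work on higher and transfinite duals in [2], [10], [15].

Section 2 fixes the notation and collects the tools. Section 3 proves the passage from the bidual to the space. Sections 4 and 5 contain the classifications for functions and for sets, respectively, and Section 6 gives the conclusions.

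## 2 Notations and preliminary results

All spaces are real Banach spaces. By $\Gamma(X)$ we denote the proper, convex and lower semicontinuous functions on $X$. The indicator and support functions of a set $B$ are $\delta_B$ and $\sigma_B$, and $cl$ denotes the norm closure.

Put $X^{[0]}=X$ and $X^{[n+1]}=(X^{[n]})^{**}$, and let $X^{[n]*}$ be the dual of $X^{[n]}$. We use the canonical inclusions $X^{[n]}\subseteq X^{[n+1]}$ and $X^{[n]*}\subseteq X^{[n+1]*}$, which preserve norms and pairings. For $f\in\Gamma(X)$ and a continuous linear mapping $A$, let

$$f^{[0]}=f,\quad f^{[n+1]}=(f^{[n]})^{**}\in\Gamma(X^{[n+1]}),\qquad A^{[0]}=A,\quad A^{[n+1]}=(A^{[n]})^{**}.$$

For a nonempty convex set $B\subseteq X$, let $B^{[0]}=cl(B)$, and let $B^{[n+1]}$ be the weak\* closure of $B^{[n]}$ in $X^{[n+1]}$.

The following facts are standard (cf. [17]). The function $f^{[n+1]}$ extends $f^{[n]}$, the operation $f\mapsto f^{[n]}$ preserves inequalities, and

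$$epi(f^{[n]})=(epi\,f)^{[n]},\qquad (f^{[n]})^*=(f^*)^{[n]}.$$

In particular, $\sigma_{B^{[n+1]}}$ extends $\sigma_{B^{[n]}}$. **We therefore write $\sigma_B(z)$ for $\sigma_{B^{[n]}}(z)$ whenever $z\in X^{[n]*}$.**

**Lemma 2.1** *Let $B,B'\subseteq X$ be nonempty, bounded and convex, let $A:X\to Y$ be linear and continuous, and let $n\ge1$.*

*(i) We have $(B+B')^{[n]}=B^{[n]}+B'^{[n]}$, $(conv(B\cup B'))^{[n]}=conv(B^{[n]}\cup B'^{[n]})$ and $(AB)^{[n]}=A^{[n]}B^{[n]}$.*

*(ii) If $F,G\in\Gamma(X)$ and $G$ is Lipschitz on $X$, then $(F+G)^{[n]}=F^{[n]}+G^{[n]}$.*

**Proof.** For $n=1$, (i) follows from weak\* compactness and continuity. Statement (ii) follows by conjugating the Moreau–Rockafellar formula $(F+G)^*=F^*\Box G^*$. As $G^{[1]}$ is again Lipschitz, both arguments can be iterated. $\square$

Throughout Sections 2 and 3, $A:X\to Y$ is linear and continuous, $f\in\Gamma(X)$, $g\in\Gamma(Y)$ and $A(dom f)\cap dom\,g\neq\emptyset$. We put

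$$h_n=f^{[n]}+g^{[n]}\circ A^{[n]},$$

$$\varphi_n(z)=\inf_{w\in Y^{[n]*}}\big\{(f^{[n]})^*(z-A^{[n]*}w)+(g^{[n]})^*(w)\big\},\qquad z\in X^{[n]*}.\tag{2}$$

The function $\varphi_n$ is proper, and $h_n^*$ is its weak\* lower semicontinuous envelope (cf. the proof of Theorem 4.1 in [6]). Let

$$E_n=\{z\in X^{[n]*}: h_n^*(z)=\varphi_n(z)\text{ and the infimum in (2) is attained}\}.$$

**Definition 2.1** *We say that, at level $n$,*

- *$(RC)$ holds if $E_n=X^{[n]*}$;*
- *$(SF)$ holds if $\partial h_n(x)=\partial f^{[n]}(x)+A^{[n]*}\partial g^{[n]}(A^{[n]}x)$ for all $x\in dom\,h_n$;*
- *$(FRC)$ holds if $\varphi_n=h_n^*$ and $0\in E_n$.*

By Theorem 3.1(i) in [6], $(RC)$ at level $0$ is equivalent to the weak\* closedness of $epi(f^*)+(A^*\times id_{\mathbb R})(epi(g^*))$, which is the condition $(RC_A)$ of that paper. Likewise, $(FRC)$ restates its condition $(FRC_A)$. The implications (1) are Theorem 3.1(ii) and Remark 7 in [6], and they apply at each level. The equality case of the Young–Fenchel inequality gives

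$$(SF)\text{ holds at level }n\iff \partial h_n(x)\subseteq E_n\ \text{ for all }x\in dom\,h_n.\tag{3}$$

**Lemma 2.2** *For every $n\ge0$:*

*(i) the conjugate of $\varphi_n$ on $X^{[n+1]}$ is $h_{n+1}$;*

*(ii) $\varphi_{n+1}(z)\ge\varphi_n(z|_{X^{[n]}})$ for all $z\in X^{[n+1]*}$;*

*(iii) $\varphi_{n+1}(z)=\varphi_n(z)$ for $z\in X^{[n]*}$, and one of the two infima is attained if and only if the other is.*

**Proof.** Statement (i) is a direct calculation. Restricting $z$ and $w$ to the preceding level does not increase either conjugate in (2), which gives (ii). If $z\in X^{[n]*}$, every $w\in Y^{[n]*}$ yields the same value in (2) at levels $n$ and $n+1$. Together with the restriction argument, this gives (iii). $\square$

We shall use three classical results.

**Theorem 2.3** *Let $H$ be a Banach space.*

*(i) (cf. [3]) The functionals attaining their supremum on a given nonempty, bounded, closed and convex subset of $H$ are norm dense in $H^*$.*

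*(ii) (cf. [7]) A function in $\Gamma(H)$ which is bounded below has subgradients of arbitrarily small norm.*

*(iii) (cf. [12]) If $H$ is not reflexive, there are a sequence $(x_i)_{i\ge1}$ in its unit ball and a bounded sequence $(x_a^*)_{a\ge1}$ in $H^*$ such that $\langle x_a^*,x_i\rangle=1$ for $a\le i$ and $\langle x_a^*,x_i\rangle=0$ for $a>i$.*

In (iii), any weak\* cluster point of $(x_a^*)$ vanishes at every $x_i$. After subtracting one such point, we may and do assume that **$0$ is a weak\* cluster point of $(x_a^*)$**.

## 3 Passing between a space and its bidual

Recall that $0\in sqri(dom\,g-A(dom f))$ means that the cone generated by this set is a closed subspace. This is the weakest of the interior-point conditions (i)–(iv) in Section 3 of [6], and it implies $(RC)$. For comparison with what follows, we record a standard consequence of Baire's theorem.

**Proposition 3.1** *If $0\in sqri(dom\,g-A(dom f))$, then the same condition, and hence $(RC)$, holds at every level.*

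**Proof.** Let $Y_0$ be the closed subspace in question. For $k\in\mathbb N$ put

$$F_k=\{x:f(x)\le k,\ \|x\|\le k\},\qquad G_k=\{y:g(y)\le k,\ \|y\|\le k\}.$$

The convex sets $M_k=G_k-AF_k$ increase and eventually contain $0$, and $Y_0=\bigcup_k kM_k$. By Baire's theorem, some $cl(M_k)$ has an interior point in $Y_0$. A negative multiple of this point lies in some $M_l$. So, for large $k$, the set $cl(M_k)$ is a neighborhood of $0$ in $Y_0$.

By Goldstine's theorem, $M_k^{[1]}$ is a neighborhood of $0$ in $Y_0^{[1]}$. By Lemma 2.1,

$$M_k^{[1]}\subseteq dom\,g^{[1]}-A^{[1]}(dom f^{[1]})\subseteq Y_0^{[1]}.$$

This proves the condition at level $1$, and induction completes the proof. $\square$

In the downward direction, the difficulty is that $h_{n+1}$ need not equal $h_n^{**}$. The next two lemmas remove it.

**Lemma 3.2** *If one of $(RC)$, $(SF)$, $(FRC)$ holds at level $n$, then $h_n^*$ is the norm lower semicontinuous envelope of $\varphi_n$, and $h_n^{**}=h_{n+1}$.*

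**Proof.** The second assertion follows from the first by Lemma 2.2(i). The first is clear under $(RC)$ or $(FRC)$, so assume $(SF)$.

Let $z\in dom\,h_n^*$ and $\varepsilon>0$. By Theorem 2.3(ii), the function $h_n-z+\varepsilon\|\cdot\|$ has, at some point $x$, a subgradient $e$ with $\|e\|\le\varepsilon$. Write $e=u-z+\varepsilon b$ with $u\in\partial h_n(x)$ and $b\in\partial\|\cdot\|(x)$. Then $\|u-z\|\le2\varepsilon$ and $\langle u-z,x\rangle\le0$. By (3),

$$\varphi_n(u)=h_n^*(u)=\langle u,x\rangle-h_n(x)\le h_n^*(z).$$

Since $h_n^*$ is a lower semicontinuous minorant of $\varphi_n$ and $\varepsilon$ is arbitrary, the assertion follows. $\square$

**Lemma 3.3** *If $h_{n+1}^{**}=h_{n+2}$, then $h_n^{**}=h_{n+1}$.*

**Proof.** We may take $n=0$. Put $Z=X\times\mathbb R$ and $M=epi\,h_1\subseteq Z^{[1]}$. The set $M$ is convex and weak\* closed, and $M\cap Z=epi\,h_0$. We have to show that $M\subseteq(epi\,h_0)^{[1]}$. First we prove:

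$$\text{if }W\subseteq Z\text{ is convex and }W^{[1]}\cap M\ne\emptyset,\text{ then }dist(W,M)=0.\tag{4}$$

Let $\omega=(\xi,c)\in W^{[1]}\cap M$. Define $\tilde\xi\in X^{[2]}$ by $\langle\tilde\xi,z\rangle=\langle\xi,z|_X\rangle$. Lemma 2.2 gives

$$h_2(\tilde\xi)\le\sup_{z\in X^{[1]*}}\{\langle\xi,z|_X\rangle-\varphi_0(z|_X)\}=h_1(\xi)\le c.$$

By hypothesis, $\tilde\omega=(\tilde\xi,c)$ therefore lies in the weak\* closure of $M$ in $Z^{[2]}$. For every $\Lambda\in Z^{[1]*}$ it follows that

$$\inf_W\Lambda\le\langle\omega,\Lambda|_Z\rangle=\langle\tilde\omega,\Lambda\rangle\le\sup_M\Lambda .$$

So $W$ and $M$ cannot be strongly separated in $Z^{[1]}$, which proves (4).

Suppose now that some $\omega\in M$ is not in $(epi\,h_0)^{[1]}$. Then there are $\Lambda\in Z^*$ of norm one and $\varepsilon>0$ such that $\langle\omega,\Lambda\rangle>c_0+2\varepsilon$, where $c_0=\sup_{epi\,h_0}\Lambda$. Apply (4) to the half-space $\{v\in Z:\Lambda(v)>c_0+2\varepsilon\}$. We obtain a point $v_0$ in it with $dist(v_0,M)<\varepsilon$.

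If $v_k\in Z$ and $dist(v_k,M)<2^{-k}\varepsilon$, then by Goldstine's theorem (4) applies to the ball of $Z$ with center $v_k$ and radius $2^{-k}\varepsilon$. This ball thus contains a point $v_{k+1}$ with $dist(v_{k+1},M)<2^{-k-1}\varepsilon$.

The sequence $(v_k)$ converges to some $v\in M\cap Z=epi\,h_0$ with $\|v-v_0\|\le2\varepsilon$. Hence $\Lambda(v)>c_0$, a contradiction. $\square$

**Theorem 3.4** *If one of $(RC)$, $(SF)$, $(FRC)$ holds at level $n+1$, then the same property holds at level $n$. Moreover, in this case*

$$h_n^{**}=h_{n+1}\qquad\text{and}\qquad E_n=E_{n+1}\cap X^{[n]*}.\tag{5}$$

**Proof.** Lemmas 3.2 and 3.3 give the first equality. Hence $h_{n+1}^*$ extends $h_n^*$, and Lemma 2.2(iii) gives the second equality as well as the assertions for $(RC)$ and $(FRC)$. We also obtain $\partial h_n(x)\subseteq\partial h_{n+1}(x)$ for $x\in dom\,h_n$. The assertion for $(SF)$ now follows from (3) and (5). $\square$

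**Definition 3.1** *The heights of $(f,g,A)$ are the numbers $\alpha,\beta,\gamma\in\{0,1,\dots,\infty\}$ such that $(RC)$ holds exactly at the levels $n<\alpha$, $(SF)$ exactly at the levels $n<\beta$, and $(FRC)$ exactly at the levels $n<\gamma$.*

**Remark 1.** We always have $E_n\subseteq E_{n+1}$, by Lemma 2.2(iii) and the inequalities $h_n^*\le h_{n+1}^*\le\varphi_{n+1}$ on $X^{[n]*}$. So when $(RC)$ is lost in passing to a bidual, only the new linear perturbations are responsible.

## 4 The heights of a pair of convex functions

From now on $Y=X$ and $A$ is the identity. The key step is to find decreasing convex sets whose intersection stays inside a ball for a prescribed number of levels. We use alternating sums of the vectors $x_i$. After mapping into $\ell_\infty$, each level adds one new limit point to this sequence, and alternating terms with the same limit cancel.

**Proposition 4.1** *Let $H$ be nonreflexive and let $r\ge0$ be an integer. There exist the closed unit ball $U$ of an equivalent norm on $H$, nonempty bounded convex sets $T_1\supseteq T_2\supseteq\cdots$ in $H$, and numbers $0<\theta<1<\mu$ such that:*

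*(i) $\bigcap_jT_j^{[n]}\subseteq\theta U^{[n]}$ for $1\le n\le r$;*

*(ii) some $z_0\in H^{[r]*}$ satisfies $\sigma_U(z_0)\le1$ and $\sigma_{T_j}(z_0)=\mu$ for all $j$;*

*(iii) if $r=0$, then $\bigcap_jT_j^{[1]}$ has positive distance from $H$.*

**Proof.** Put $m=r+1$. Let $Z$ be the space $\ell_\infty$ with the norm

$$q(y)=\sup\Big\{|y(a_1)|+\sum_{k=2}^m|y(a_k)-y(a_{k-1})|:\ a_1>\dots>a_m\ge1\Big\}.$$

It satisfies $\|y\|_\infty\le q(y)\le2m\|y\|_\infty$. All duals of $Z$ carry the norms induced by $q$.

With the sequences of Theorem 2.3(iii), define $V:H\to Z$ by $Vx=(\langle x_a^*,x\rangle)_a$. Then $s_i=Vx_i$ is the characteristic function of $\{1,\dots,i\}$, and $q(s_i)=1$. Let $U$ be the closed unit ball of the norm

$$p(x)=\frac{\|x\|}{4m}+q(Vx),$$

and put

$$S_j=conv\Big\{\sum_{k=1}^m(-1)^{k+1}x_{i_k}:\ i_1\ge\dots\ge i_m\ge j\Big\},\qquad T_j=\frac{S_j}{m-\frac12}.$$

We take $\theta=(m-\frac34)/(m-\frac12)$ and $\mu=m/(m-\frac12)$.

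*Step 1: the sets $(VS_j)^{[n]}$.* The sequence $(s_i)$ is weakly Cauchy in $c_0$, hence in $Z$. So for each $k\ge1$ it has a weak\* limit $\omega_k$ in $Z^{[k]}$, of norm at most $1$, given by

$$\langle\omega_k,w\rangle=\lim_i\langle w,s_i\rangle,\qquad w\in Z^{[k-1]*}.\tag{6}$$

Introduce symbols $\infty_k$, set $s_{\infty_k}=\omega_k$, and consider the ordered set

$$I_{j,n}=\{j<j+1<\dots<\infty_n<\infty_{n-1}<\dots<\infty_1\},$$

which for $n=0$ contains only integers. Let

$$F_{j,n}=\Big\{\sum_{k=1}^m(-1)^{k+1}s_{i_k}:\ i_1\ge\dots\ge i_m\text{ in }I_{j,n}\Big\}\subseteq Z^{[n]}.$$

We claim that

$$(VS_j)^{[n]}\subseteq cl(conv\,F_{j,n})\qquad\text{for all }n\ge0.\tag{7}$$

This is clear for $n=0$. For $n\ge1$, the set $I_{j,n}$ is compact in the order topology, and $\infty_n$ is its only accumulation point. By (6), the mapping $i\mapsto s_i$ is continuous from $I_{j,n}$ into $Z^{[n]}$ with the weak\* topology. Hence $F_{j,n}$ is countable and weak\* compact.

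Each point of the weak\* closed convex hull of $F_{j,n}$ is the barycenter of a probability measure on $F_{j,n}$, and so is a countable convex combination of its points. Thus the norm closure $cl(conv\,F_{j,n})$ is weak\* closed. As $F_{j,n-1}\subseteq F_{j,n}$, relation (7) follows by induction.

*Step 2: proof of (i).* Let $1\le n\le r$, $\xi\in\bigcap_jS_j^{[n]}$ and $y=V^{[n]}\xi$. Fix $\varepsilon>0$ and $w\in Z^{[n-1]*}$ of norm at most $1$. Choose $j$ such that $|\langle w,s_i\rangle-\langle\omega_n,w\rangle|\le\varepsilon$ for all integers $i\ge j$. Since $y\in(VS_j)^{[n]}$, relation (7) gives

$$\langle y,w\rangle\le\sup\{\langle w,v\rangle:v\in F_{j,n-1}\}.$$

In an alternating sum $v\in F_{j,n-1}$, replace every integer index by $\infty_n$. This changes the value of $w$ by at most $m\varepsilon$. Equal indices are adjacent, and the corresponding terms cancel in pairs. The new sum therefore has the form $\sum_{k=1}^nc_k\omega_k$ with $c_k\in\{-1,0,1\}$. Hence $\langle y,w\rangle\le n+m\varepsilon$, and so $y$ has norm at most $n$.

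The mapping $x\mapsto(x/(4m),Vx)$ is an isometry from $(H,p)$ into the $\ell_1$-sum of $H$ and $Z$, and its adjoints of even order are isometries too. As $\|\xi\|\le m$, we obtain

$$p^{[n]}(\xi)\le\tfrac14+n\le m-\tfrac34.$$

By Goldstine's theorem, $U^{[n]}$ is the unit ball of $p^{[n]}$. This proves (i).

*Step 3: proof of (ii).* Let $e_a^*$ be the coordinate functionals on $Z$, and fix a free ultrafilter on $\mathbb N$. For $1\le k\le r$, let $\eta_k$ be the weak\* limit of $(e_a^*)$ in $Z^{[k]*}$ along this ultrafilter. Put also $\eta_0=0$ and $\eta_m=e_1^*$, and define

$$w_0=\sum_{k=1}^m(-1)^{k+1}(\eta_k-\eta_{k-1})\in Z^{[r]*}.$$

For $a_1>\dots>a_m=1$, the functional

$$e^*_{a_1}+\sum_{k=2}^m(-1)^{k+1}(e^*_{a_k}-e^*_{a_{k-1}})$$

has norm at most $1$. Pass to the limit successively in $a_1,\dots,a_r$, taking the $k$-th limit in $Z^{[k]*}$. Since dual balls are weak\* closed, we get $\|w_0\|\le1$.

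Fix $j$, and put $y_l=\omega_l$ for $1\le l\le r$ and $y_m=s_j$. In the sums generating $VS_j$, take $i_m=j$ and let successively $i_1,\dots,i_r\to\infty$, taking the $l$-th limit in $Z^{[l]}$. This shows that

$$v=\sum_{l=1}^m(-1)^{l+1}y_l\in(VS_j)^{[r]}.$$

We have $\langle e_a^*,\omega_l\rangle=1$ for all $a,l$, and $\langle\eta_k,s_i\rangle=0$ for $1\le k\le r$ and all integers $i$. If $1\le l\le k\le r$, then $\omega_l\in Z^{[k]}$, so $\langle\eta_k,\omega_l\rangle=1$. If $1\le k<l\le r$, then (6) gives $\langle\eta_k,\omega_l\rangle=0$. Altogether, for $0\le k\le m$ and $1\le l\le m$,

$$\langle\eta_k,y_l\rangle=\begin{cases}1,&\text{if }l\le k,\\0,&\text{otherwise.}\end{cases}$$

Consequently $\langle w_0,v\rangle=m$. As $VS_j$ lies in the ball of radius $m$, it follows that $\sigma_{VS_j}(w_0)=m$. Since $q(Vx)\le p(x)$, the functional $z_0=w_0\circ V^{[r]}$ satisfies (ii).

*Step 4: proof of (iii).* For $r=0$ we have $T_j=2\,conv\{x_i:i\ge j\}$. So every $\xi\in\bigcap_jT_j^{[1]}$ satisfies $\langle\xi,x_a^*\rangle=2$ for all $a$. Since $0$ is a weak\* cluster point of $(x_a^*)$, we get $\|\xi-x\|\ge2/\sup_a\|x_a^*\|$ for all $x\in H$. $\square$

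**Definition 4.1** *A chain in $H$ is a family $(K,(P_j)_{j\ge1})$ of nonempty bounded convex sets with $K\subseteq P_{j+1}\subseteq P_j$. Its excess is the sequence of functions $d_j=\sigma_{P_j}-\sigma_K$, considered on every $H^{[n]*}$. The chain has order $r\in\{0,1,\dots,\infty\}$ if:*

*(a) for $n<r$, every $z\in H^{[n]*}$ satisfies $d_j(z)=0$ for all large $j$;*

*(b) for $n\ge r$, the set $\{z\in H^{[n]*}:\inf_jd_j(z)>0\}$ is nonempty.*

The functions $d_j$ are nonnegative, nonincreasing in $j$ and uniformly Lipschitz. In particular, the set in (b) is norm open. By Lemma 2.1, excesses add under Minkowski sums of chains, and the sets

$$\tilde P_j=(1-\tfrac1j)K+\tfrac1jP_j$$

form, together with $K$, a chain with excess $d_j/j$.

**Corollary 4.2** *A nonreflexive Banach space contains chains of every order $r\in\{0,1,\dots,\infty\}$.*

**Proof.** For $r=\infty$ take $P_j=K=\{0\}$. For finite $r$ take $K=U$ and $P_j=conv(U\cup T_j)$, with the sets of Proposition 4.1. The functional $z_0$ gives (b). If $n<r$ and $0\ne z\in H^{[n]*}$, weak\* compactness yields

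$$\lim_j\sigma_{T_j}(z)=\max\Big\{\langle\xi,z\rangle:\xi\in\bigcap_jT_j^{[n+1]}\Big\}\le\theta\sigma_U(z)<\sigma_U(z),$$

which gives (a). $\square$

The next lemma turns sequences of sets into pairs of functions.

**Lemma 4.3** *Let $W$ be a Banach space and let $\vartheta$ be proper, convex and weak\* lower semicontinuous on $W^*$. Let $B_j\subseteq W$ be bounded convex sets with a common point, such that $G_j=\sigma_{B_j}+\vartheta$ is nonincreasing in $j$ on $W^*$. On $X=W\times\mathbb R$, put $g=\delta_{W\times\{0\}}$ and define $f\in\Gamma(X)$ by*

$$f^*(w,t)=\sup_j\{G_j(w)+t/j^3\}.$$

*Then $dom f\cap dom\,g\ne\emptyset$. At every level $n$ we have $G_j^{[n]}=\sigma_{B_j}+\vartheta^{[n]}$ and*

$$\varphi_n(w,t)=\lim_jG_j^{[n]}(w).\tag{8}$$

*If $h_n^*(w,t)$ is finite, then*

$$(w,t)\in E_n\iff\sup_j\,j^3\big(G_j^{[n]}(w)-h_n^*(w,t)\big)<+\infty.\tag{9}$$

**Proof.** The supremum defining $f^*$ is proper, convex and weak\* lower semicontinuous. It dominates $\langle w,b\rangle+\vartheta(w)$, where $b$ is a common point of the $B_j$. Hence it has a minorant of the form $\langle w,x\rangle-c$ with $x\in W$, and so $f(x,0)\le c$. The formula for $G_j^{[n]}$ is Lemma 2.1(ii).

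Let $F_J(w,t)=\max_{j\le J}\{G_j(w)+t/j^3\}$. This is the sum of $\vartheta(w)$ and the support function of $conv\bigcup_{j\le J}(B_j\times\{j^{-3}\})$. By Lemma 2.1,

$$F_J^{[n]}(w,t)=\max_{j\le J}\{G_j^{[n]}(w)+t/j^3\}.$$

The inequalities $F_J\le f^*\le F_J+|t|/J^3$ pass to every level, again by Lemma 2.1(ii). Letting $J\to\infty$, we get

$$(f^{[n]})^*(w,t)=\sup_j\{G_j^{[n]}(w)+t/j^3\}.$$

Since $(g^{[n]})^*=\delta_{\{0\}\times\mathbb R}$, it follows that

$$\varphi_n(w,t)=\inf_{s\in\mathbb R}\sup_j\{G_j^{[n]}(w)+s/j^3\}.\tag{10}$$

The values $G_j^{[n]}(w)$ are nonincreasing, and they are either all finite or all infinite. The right-hand side of (10) is at least their limit. Letting $s\to-\infty$ shows that it is at most $G_J^{[n]}(w)$ for each $J$. This proves (8).

Finally, $(w,t)\in E_n$ means that, for some $s$, the supremum in (10) is at most $h_n^*(w,t)$. This is (9). $\square$

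**Theorem 4.4** *Let $X$ be a nonreflexive Banach space and let $\alpha,\beta,\gamma\in\{0,1,\dots,\infty\}$. There exist $f,g\in\Gamma(X)$ with $dom f\cap dom\,g\ne\emptyset$ and heights $(\alpha,\beta,\gamma)$ if and only if*

$$\alpha\le\min\{\beta,\gamma\}.$$

*In this case $g$ can be chosen as the indicator function of a closed hyperplane.*

**Proof.** Necessity follows from (1). For sufficiency, write $X=H\times\mathbb R\times\mathbb R$ up to isomorphism, with $H$ nonreflexive. For $r=\alpha,\beta,\gamma$, choose a chain $(K^r,(P^r_j))$ of order $r$ in $H$, with excess $d_j^r$. Put $K=K^\alpha+K^\beta+K^\gamma$.

We apply Lemma 4.3 with $W=H\times\mathbb R$ and

$$\vartheta(z,\tau)=\begin{cases}-\sqrt\tau,&\text{if }\tau\ge0,\\+\infty,&\text{otherwise,}\end{cases}$$

$$B_j=\tilde P_j^\beta\times\{0\}+conv\Big(\big((K^\alpha+K^\gamma)\times\{0\}\big)\cup\big((\tilde P_j^\alpha+P_j^\gamma)\times\{-j\}\big)\Big).$$

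All $B_j$ contain $K\times\{0\}$, and $\vartheta^{[n]}$ is given by the same formula as $\vartheta$. At every level, for $\tau\ge0$,

$$G_j^{[n]}(z,\tau)=\sigma_K(z)-\sqrt\tau+\frac{d_j^\beta(z)}j+\max\Big\{0,\ \frac{d_j^\alpha(z)}j+d_j^\gamma(z)-j\tau\Big\}.\tag{11}$$

This is nonincreasing in $j$, as the lemma requires. By (8),

$$\varphi_n(z,\tau,t)=\begin{cases}\sigma_K(z)-\sqrt\tau,&\text{if }\tau>0,\\ \sigma_K(z)+\inf_jd_j^\gamma(z),&\text{if }\tau=0,\\+\infty,&\text{if }\tau<0.\end{cases}$$

The function $\sigma_K+\vartheta^{[n]}$ is a weak\* lower semicontinuous minorant of $\varphi_n$, and the two agree for $\tau\neq0$. Letting $\tau\downarrow0$ shows that it is the largest such minorant. Hence

$$h_n^*(z,\tau,t)=\sigma_K(z)+\vartheta^{[n]}(z,\tau).\tag{12}$$

*The condition $(FRC)$.* By (9) and (11), $0\in E_n$ for all $n$. Moreover, $\varphi_n=h_n^*$ if and only if $\inf_jd_j^\gamma$ vanishes on $H^{[n]*}$, that is, if and only if $n<\gamma$.

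*The condition $(RC)$.* If $n<\alpha$, then also $n<\beta$ and $n<\gamma$. So at each $z\in H^{[n]*}$ all three excesses eventually vanish, and (9) gives $(RC)$. If $n\ge\alpha$, choose $z$ with $c=\inf_jd_j^\alpha(z)>0$. Then

$$G_j^{[n]}(z,0)-h_n^*(z,0,0)\ge c/j,$$

so $(z,0,0)\notin E_n$.

*The formula $(SF)$.* By (12), $(z,\tau,t)$ is a subgradient of $h_n$ at some point if and only if $\tau>0$ and $z$ attains its supremum on $K^{[n]}$. For $\tau>0$ and large $j$, the maximum in (11) is zero, so that

$$G_j^{[n]}(z,\tau)-h_n^*(z,\tau,t)=d_j^\beta(z)/j.$$

If $n<\beta$, then (3) and (9) give $(SF)$. If $n\ge\beta$, Theorem 2.3(i) provides a functional $z$ which attains its supremum on $K^{[n]}$ and lies in the nonempty open set where $\inf_jd_j^\beta>0$. Then $(z,1,0)$ is a subgradient of $h_n$ outside $E_n$, and $(SF)$ fails. $\square$

## 5 The strong CHIP for bounded sets

Let $C,D\subseteq X$ be closed convex sets with $C\cap D\ne\emptyset$. By their heights we mean those of $f=\delta_C$ and $g=\delta_D$. At level $n$, the condition $(RC)$ says that $epi(\sigma_{C^{[n]}})+epi(\sigma_{D^{[n]}})$ is weak\* closed. The formula $(SF)$ is the strong CHIP of $\{C^{[n]},D^{[n]}\}$: at every common point, the normal cone of the intersection is the sum of the two normal cones.

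**Proposition 5.1** *If $C$ is bounded, then $(SF)$ at level $n$ implies $(FRC)$ at level $n$, and $(SF)$ at level $n+1$ implies $(RC)$ at level $n$. Hence $\alpha\le\beta\le\min\{\alpha+1,\gamma\}$.*

**Proof.** Since $C$ is bounded, $\varphi_n$ is finite and Lipschitz. Under $(SF)$ at level $n$, Lemma 3.2 therefore gives $\varphi_n=h_n^*$. For indicator functions we always have $0\in E_n$, so $(FRC)$ holds.

Assume $(SF)$ at level $n+1$. Every $z\in X^{[n]*}$ attains its supremum on the weak\* compact set $C^{[n+1]}\cap D^{[n+1]}$. By (3) it belongs to $E_{n+1}$, and by (5) it belongs to $E_n$. $\square$

To realize the case $\beta=\alpha+1$, we need a chain whose excess persists only at functionals which do not attain their supremum.

**Lemma 5.2** *Let $H$ be nonreflexive, let $r\ge0$ be an integer, and let $L\subseteq H$ be nonempty, bounded and convex. There is a chain $(K',(P_j'))$ in $H$ whose excess $d_j'$ has the following properties:*

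*(i) if $z\in H^{[r]*}$ attains its supremum on $(K'+L)^{[r]}$, then $d_j'(z)=0$ for all large $j$;*

*(ii) there are $z_0\in H^{[r]*}$ and $c>0$ with $d_j'(z_0)=c/j$ for all $j$.*

**Proof.** With the objects of Proposition 4.1, put

$$R=conv(U\cup T_1),\qquad Q=conv\bigcup_j(1-\tfrac1j)T_j.$$

Then $0\in Q\subseteq R$. For a number $N\ge1$ to be specified, let

$$K'=R+NQ,\qquad P_j'=conv\big(K'\cup(N+1)(1+\tfrac1j)T_j\big).$$

Since $0\in K'$, this is a chain. For $z\in H^{[r]*}$ write $\ell(z)=\lim_j\sigma_{T_j}(z)$. Then

$$\ell(z)\le\sigma_Q(z)\le\sigma_R(z).$$

At $z_0$ all three values equal $\mu$, so (ii) holds with $c=(N+1)\mu$.

If $z=0$ or $\sigma_R(z)>\ell(z)$, then $d_j'(z)=0$ for large $j$. To prove (i), it thus suffices to show that a functional $z\ne0$ with $\sigma_R(z)=\ell(z)$ does not attain its supremum on $(K'+L)^{[r]}$. For such a functional,

$$\sigma_Q(z)=\ell(z)\ge\sigma_U(z)>0.$$

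Suppose that the supremum is attained at $x$, and let $n=\max\{r,1\}$. By Lemma 2.1, we can write $x=N\xi+\zeta$ with $\xi\in Q^{[n]}$ and $\zeta\in(R+L)^{[n]}$. Necessarily $\langle z,\xi\rangle=\ell(z)$.

For each $J$ we have

$$Q\subseteq conv\big((1-\tfrac1J)R\cup T_J\big).$$

The functional $z$ is at most $(1-\frac1J)\ell(z)$ on $(1-\frac1J)R^{[n]}$, and at most $\ell(z)$ on $T_J^{[n]}$. By Lemma 2.1, this forces $\xi\in T_J^{[n]}$ for every $J$.

If $r\ge1$, Proposition 4.1(i) now gives $\langle z,\xi\rangle\le\theta\sigma_U(z)<\ell(z)$, which is a contradiction for any $N$. If $r=0$, then $x\in H$, and so

$$dist(\xi,H)\le\frac1N\sup\{\|v\|:v\in R+L\}.$$

For sufficiently large $N$, chosen independently of $z$, this contradicts Proposition 4.1(iii). $\square$

**Theorem 5.3** *Let $X$ be a nonreflexive Banach space and let $\alpha,\beta,\gamma\in\{0,1,\dots,\infty\}$. There exist intersecting closed convex sets $C,D\subseteq X$, with $C$ bounded, whose heights are $(\alpha,\beta,\gamma)$ if and only if*

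$$\alpha\le\beta\le\min\{\alpha+1,\gamma\}.$$

*In this case $D$ can be chosen as a closed hyperplane.*

**Proof.** Necessity is Proposition 5.1. For sufficiency, write $X=H\times\mathbb R$ with $H$ nonreflexive. Given a chain $(K,(B_j))$ in $H$, Lemma 4.3 with $W=H$ and $\vartheta=0$ describes the indicator functions of

$$C=cl\Big(conv\bigcup_j\big(B_j\times\{j^{-3}\}\big)\Big),\qquad D=H\times\{0\}.\tag{13}$$

The set $C$ is bounded. It remains to choose the chain.

Suppose first that $\gamma=0$, so that $\alpha=\beta=0$. Take $K=\{0\}$ and $B_j=conv(\{0\}\cup\{x_i:i\ge j\})$. By (8),

$$\varphi_0(z,t)=\max\{0,\limsup_i\langle z,x_i\rangle\}.$$

This equals $0$ for each $z=x_1^*-x_a^*$, but it equals $1$ at the weak\* cluster point $x_1^*$ of these functionals. So $(FRC)$ fails at level $0$, and by Proposition 5.1 all three heights are $0$.

Now let $\gamma\ge1$, and take a chain $(K^\gamma,(P_j^\gamma))$ of order $\gamma$, with excess $d_j^\gamma$. Choose a second chain $(K',(P_j'))$, with excess $d_j'$, as follows:

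- if $\beta=\alpha$, take a chain of order $\alpha$;
- if $\beta=\alpha+1<\infty$, take the chain of Lemma 5.2 with $r=\alpha$ and $L=K^\gamma$.

Put $K=K'+K^\gamma$ and $B_j=\tilde P_j'+P_j^\gamma$. At every level,

$$G_j^{[n]}=\sigma_K+d_j'/j+d_j^\gamma,\qquad\varphi_n(z,t)=\sigma_K(z)+\inf_jd_j^\gamma(z).$$

For $n<\gamma$ we get $\varphi_n(z,t)=h_n^*(z,t)=\sigma_K(z)$, so $(FRC)$ holds. If $\gamma$ is finite, Lemma 3.2 gives $h_\gamma=h_{\gamma-1}^{**}$. Hence $h_\gamma^*(z,t)=\sigma_K(z)$ as well, and so $h_\gamma^*\ne\varphi_\gamma$. Thus the third height is $\gamma$, and $h_n^*(z,t)=\sigma_K(z)$ at all levels $n\le\gamma$.

Let $\beta=\alpha$. For $n<\alpha$, both excesses eventually vanish at each $z$, so $(RC)$ holds by (9). If $\alpha$ is finite, Theorem 2.3(i) gives $z\in H^{[\alpha]*}$ which attains its supremum on $K^{[\alpha]}$ and satisfies $\inf_jd_j'(z)>0$. By (3) and (9), $(SF)$ fails at level $\alpha$. The first two heights therefore equal $\alpha$.

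Finally, let $\beta=\alpha+1<\infty$, so that $\alpha<\gamma$. Lemma 5.2(i), together with (3) and (9), gives $(SF)$ at level $\alpha$. On the other hand, Lemma 5.2(ii) gives

$$G_j^{[\alpha]}(z_0)-\sigma_K(z_0)\ge c/j^2,$$

so $(RC)$ fails at level $\alpha$. The first height is thus at most $\alpha$, and the second is at least $\alpha+1$. By Proposition 5.1, they equal $\alpha$ and $\alpha+1$. $\square$

**Corollary 5.4** *For a Banach space $X$ and a fixed integer $n\ge0$, the following statements are equivalent:*

*(i) $X$ is reflexive;*

*(ii) for all $f,g\in\Gamma(X)$ with intersecting domains, $(RC)$ at level $n$ implies $(RC)$ at level $n+1$;*

*(iii) for every bounded closed convex set and every closed hyperplane meeting it, $(RC)$ at level $n$ implies that at least one of $(SF)$ and $(FRC)$ holds at level $n+1$.*

**Proof.** In a reflexive space all levels coincide, so (i) implies (ii). By (1), (ii) implies (iii). If $X$ is not reflexive, Theorem 5.3 with $\alpha=\beta=\gamma=n+1$ contradicts (iii). $\square$

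**Remark 2.** For the sets used in the last proof, $h_{n+1}^*(z)<\varphi_{n+1}(z)$ for some $z$. So the problem of minimizing $-z$ over $C^{[n+1]}\cap D^{[n+1]}$ has a positive duality gap. At all the levels $0,\dots,n$, strong duality holds for every continuous linear objective.

**Example.** For $n=0$ and $H=c_0$ there is a simple instance. Let $K$ be the closed unit ball, let $K_j$ consist of its elements whose first $j$ coordinates vanish, and use (13) with $B_j=conv(K\cup2K_j)$. For $z\in\ell_1$,

$$\sigma_{B_j}(z)=\max\Big\{\|z\|_1,\ 2\sum_{i>j}|z_i|\Big\}.$$

This equals $\sigma_K(z)$ for large $j$, so $(RC)$ holds at level $0$. For a Banach limit $z\in\ell_\infty^*$ we have $\sigma_K(z)=1$ and $\sigma_{B_j}(z)=2$ for all $j$. By Lemma 3.2 and (8), $h_1^*(z,0)=1$, whereas $\varphi_1(z,0)=2$.

## 6 Conclusions

For feasible problems with proper, convex and lower semicontinuous data on Banach spaces, $(RC)$, $(FRC)$ and the subdifferential sum formula all pass from the bidual to the space. In every nonreflexive space they can fail for the first time at any levels compatible with the two implications of [6], so no further implication between them can be added. In particular, a sufficient condition for $(RC)$ which is preserved by biconjugation is never necessary in such a space.

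For two intersecting closed convex sets, one of them bounded, the closedness condition and the strong CHIP alternate in one sequence of implications,

$$\cdots\Rightarrow(RC)_{n+1}\Rightarrow(SF)_{n+1}\Rightarrow(RC)_n\Rightarrow(SF)_n\Rightarrow\cdots\Rightarrow(SF)_0,$$

where the index denotes the level. None of these implications can be reversed in any nonreflexive Banach space.
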